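# Counting Data Sets with Given Marginals by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naive Bayes classifier replaces a joint distribution by the product of its marginals. To explain why this is often harmless, Garg and Roth showed that the number of data sets of length $n$ with given marginals, at Kullback-Leibler distance $\epsilon$ from the product, is $K2^{-n\epsilon}$ up to a polynomial factor. The usual complete proofs either estimate factorials or maximize over all empirical distributions.

This paper gives a proof that does neither. We write the ratio of $K2^{-n\epsilon}$ to the number of data sets with a given joint distribution as a product of $n$ fractions. Once the numerators are sorted, the $t$-th fraction lies between $1$ and $(t+d-1)/t$, where $d$ is the size of the instance space. Multiplying gives the upper and lower bounds together, for every $n$.

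## 1 Introduction

Probabilistic classifiers often treat attributes as independent given the class, even when the data say otherwise. Garg and Roth [5] measure the cost of this assumption by the distance $D(P\|P_m)$ between a joint distribution $P$ and the product $P_m$ of its marginals. Their main result [5, Theorem 6] is that, with the marginals fixed, the number of data sets falls exponentially in this distance. It is an instance of the entropy concentration studied by Jaynes [7].

The result has two ingredients. One is the identity $D(P\|P_m)=H(P_m)-H(P)$, which takes a line and which we keep from [5]. The other is that about $2^{nH(P)}$ data sets have empirical distribution $P$. The work lies in this estimate, and the proof sketch in [5] imports it from [2]. The simplest earlier proof we know expands $n^n$ into one term for each empirical distribution and shows that the term of $P$ is the largest [3, Lemma 2.2]. Another route uses Stirling's formula, as in [8].

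We obtain the estimate by sorting the numbers $j/P(a)$, where $a$ is an instance and $j$ is a positive integer, and comparing the sorted list with $1,2,3,\ldots$. The list itself is classical: it is the order in which the Jefferson (D'Hondt) method awards parliamentary seats [1]. The comparison, Lemma 1 below, is known in that setting. It appears, with the same reading of the numbers as times, in Janson [6, Eqn. (4.6) with $\beta=1$]. Duda [4] uses a similar even spacing of symbols for entropy coding. Our contribution is the observation that the product of these comparisons is the counting theorem. We have not seen this argument elsewhere, although something so elementary may have been noticed before.

The whole proof is in Sec. 3 and relies on none of the cited results. Sec. 4 derives the other forms in which the theorem is used in [5], and Sec. 5 compares the proof with earlier ones.

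## 2 Preliminaries

The instance space is a finite product $\mathcal X=\mathcal X^1\times\cdots\times\mathcal X^M$ with $d$ elements. The case treated in [5] is $\{0,1\}^M$. Logarithms are to base 2. When a distribution $P$ is under discussion, sums and products over $a$ run over the instances with $P(a)>0$.

**Definition 1.** *A distribution $P$ with marginals $P^1,\ldots,P^M$* induces *the product distribution $P_m(a)=\prod_iP^i(a^i)$. Its entropy and its distance from $P_m$ are*

$$H(P)=-\sum_aP(a)\log P(a),\qquad D(P\|P_m)=\sum_aP(a)\log\frac{P(a)}{P_m(a)}.$$

**Definition 2.** *A* data set *is a sequence in $\mathcal X^n$, $n\ge1$. If each instance $a$ occurs $n_a$ times in it, its* type *is the distribution $P(a)=n_a/n$. We write $T(P)$ for the set of data sets of type $P$, and $B$ for the number of types.*

A data set of type $P$ is an ordering of a given multiset, and a type is a way of writing $n$ as an ordered sum of $d$ nonnegative integers. Hence

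$$|T(P)|=\frac{n!}{\prod_an_a!},\qquad B=\binom{n+d-1}{n}=\prod_{t=1}^n\frac{t+d-1}{t}.\tag{1}$$

In particular $B=\prod_{k=1}^{d-1}(1+n/k)\le(n+1)^{d-1}$ is polynomial in $n$.

## 3 Density of Data Sets

We state the theorem of [5] with its constant and its polynomial made explicit.

**Theorem 1.** *Let $P_m$ be a product distribution and $K=2^{nH(P_m)}$. Let $\mathcal P$ be the set of types $P$ that induce $P_m$ and satisfy $D(P\|P_m)=\epsilon$. For every $P\in\mathcal P$,*

$$\frac1B\,K2^{-n\epsilon}\le|T(P)|\le K2^{-n\epsilon}.\tag{2}$$

*If $\mathcal P$ is nonempty, the total number of data sets with type in $\mathcal P$ is also within a factor $B$ of $K2^{-n\epsilon}$.*

The wording in [5] can refer to a single $P$ or to all of $\mathcal P$, and both are covered. A distribution that is not a type is the empirical distribution of no data set. For such distributions one counts typical sequences instead, which we do in Corollary 2.

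The proof uses one lemma. Give each instance $a$ with $P(a)>0$ a clock that ticks at the times

$$\frac1{P(a)},\ \frac2{P(a)},\ \frac3{P(a)},\ \ldots$$

List the ticks of all the clocks in order of time, breaking ties arbitrarily, and let $u_t$ be the time of the $t$-th tick.

**Lemma 1.** *For every distribution $P$ and every $t\ge1$, we have $t\le u_t\le t+d-1$.*

*Proof:* Let $c_a$ of the first $t$ ticks belong to clock $a$. Then $u_t$ lies between $c_a/P(a)$ and $(c_a+1)/P(a)$, so

$$c_a\le u_tP(a)\le c_a+1,\tag{3}$$

with equality on the left for the clock that makes the $t$-th tick. Sum over $a$, using $\sum_ac_a=t$ and $\sum_aP(a)=1$. ■

*Proof:* (**Theorem 1**) Let $P\in\mathcal P$ and $n_a=nP(a)$. Since $\log P_m$ is a sum of functions of single attributes, it has the same mean under $P$ as under $P_m$. Thus $\epsilon=H(P_m)-H(P)$, that is,

$$K2^{-n\epsilon}=2^{nH(P)}=\prod_aP(a)^{-nP(a)}.\tag{4}$$

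Up to and including time $n$, clock $a$ ticks exactly $n_a$ times. These are therefore the first $n$ ticks. Multiplying their times clock by clock gives

$$\prod_{t=1}^n\frac{u_t}{t}=\frac1{n!}\prod_a\frac{n_a!}{P(a)^{n_a}}=\frac{K2^{-n\epsilon}}{|T(P)|}.\tag{5}$$

By Lemma 1 and Eqn. 1, the left side lies between $1$ and $B$, which is Eqn. 2. Summing over the at most $B$ members of $\mathcal P$ gives the last claim. ■

*Example 1.* Take two binary attributes and $n=6$, with counts $2,1,1,2$ for the instances $00,01,10,11$. The first six ticks come at times $3,3,6,6,6,6$, so the left side of Eqn. 5 is $11664/720=16.2$. On the right, $K2^{-n\epsilon}=3^4\cdot6^2=2916$ and $|T(P)|=180$, and the ratio is again $16.2$.

## 4 Almost All Data Sets and Typical Sequences

Theorem 1 is used in [5] to conclude that almost all data sets with given marginals are close to the product distribution. The following is a quantitative form of that conclusion.

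**Corollary 1.** *Suppose that some data set of length $n$ has the marginals of $P_m$, and let $r=\sum_i(|\mathcal X^i|-1)$. Among such data sets, the fraction whose type $P$ satisfies $D(P\|P_m)\ge\epsilon$ is at most $B(n+1)^r2^{-n\epsilon}$.*

*Proof:* By Eqn. 2, at most $BK2^{-n\epsilon}$ of them are at distance $\epsilon$ or more. A data set with these marginals is obtained by choosing, separately for each attribute $i$, a column whose type is the marginal $P_m^i$. Theorem 1, applied to one attribute with distance $0$, gives at least $2^{nH(P_m^i)}/(n+1)^{|\mathcal X^i|-1}$ choices for that column. Since $\sum_iH(P_m^i)=H(P_m)$, there are at least $K/(n+1)^r$ such data sets in all. ■

The sketch in [5] is phrased in terms of the typical set $A_\delta^n$. This consists of the sequences $\mathbf x$ whose probability $P^n(\mathbf x)=\prod_tP(x_t)$ satisfies $|\log P^n(\mathbf x)+nH(P)|\le n\delta$. Lemma 1 does not require $P$ to be a type, so it gives this version as well.

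**Corollary 2.** *Let $P$ be any distribution that induces $P_m$ and has $D(P\|P_m)=\epsilon$. Put $L=(2nd)^d$. For every $\delta\ge(\log L)/n$,*

$$\frac{1}{BL}\,K2^{-n\epsilon}\le|A_\delta^n|\le2^{n\delta}K2^{-n\epsilon}.$$

*For $\delta=(\log L)/n$, both error factors are polynomials in $n$ that do not depend on $P$.*

*Proof:* Eqn. 4 holds for any $P$ that induces $P_m$. Each member of $A_\delta^n$ has probability at least $2^{-nH(P)-n\delta}$, which gives the upper bound.

For the lower bound, let $c_a$ of the first $n$ ticks belong to clock $a$. Eqn. 3, Lemma 1 and $c_a\ge0$ give

$$-\min\{1,nP(a)\}\le c_a-nP(a)\le(d-1)P(a).$$

Multiply by $\log(1/P(a))$ and sum over $a$. The right side becomes $(d-1)H(P)\le d\log d$. The left side becomes at least $-d\log(2n)$, because $\min\{1,y\}\log(n/y)\le\log n+1$ for $0<y\le n$. Hence $\pi=\prod_aP(a)^{c_a}$ satisfies $|\log\pi+nH(P)|\le\log L$, and every sequence with counts $c_a$ lies in $A_\delta^n$. As in Eqn. 5, the number of these sequences is

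$$\frac{n!}{\prod_ac_a!}=\frac1\pi\prod_{t=1}^n\frac t{u_t}\ge\frac{2^{nH(P)}}{BL}.\qquad■$$

All of these results count data sets. It is also asserted in [5], without proof, that a similar result holds for the number of joint distributions. That assertion is not part of the theorem, and it depends on how distributions are weighted.

*Example 2.* For two binary attributes with uniform marginals, the joint distributions are $P(00)=P(11)=\theta/2$, $P(01)=P(10)=(1-\theta)/2$, with $\theta\in[0,1]$. The distance from the product is $1+\theta\log\theta+(1-\theta)\log(1-\theta)$. It exceeds $0.18$ whenever $|\theta-\frac12|\ge\frac14$, which is half of the range. So these distributions do not concentrate at the product when they are weighted equally. By Corollary 1, they do when each is weighted by its number of data sets.

## 5 Earlier Arguments

The proofs in Table 1 all start from Eqns. 1 and 4. They differ in how they compare $|T(P)|$ with $2^{nH(P)}$.

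| Argument | Upper bound | Lower bound |
|---|---|---|
| Largest term [2, 3] | Expand $(\sum_an_a)^n$ over all types and keep one term | Prove that this term is maximal, by an exchange argument or a factorial inequality |
| Factorial estimates [8] | Prove two-sided bounds of Stirling type for $k!$ and substitute them | Substitute the same bounds in the opposite directions |
| Uniform mixture (standard in universal coding) | As in the first row | Average $Q^n(T(P))$ over all distributions $Q$, and prove that $Q=P$ maximizes it |
| Sorting | Multiply $u_t\ge t$ | Multiply $u_t\le t+d-1$ |

**Table 1.** What each argument needs beyond the common identities.

The earlier proofs are already short, and what sorting saves is their one substantial step. It needs no multinomial expansion, no comparison of $P$ with other distributions, and no estimate of any individual factorial. The only estimate behind Eqn. 2 is Eqn. 3, which places a number between two consecutive integers. This is summed over $a$ and then multiplied over $t$, and both directions come from that one computation.

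Nothing in the theorem is lost. The factor $B$ is the one given by the largest term argument in [3], and it is smaller than the factor $(n+1)^d$ quoted in [5]. Stirling's formula gives a still smaller polynomial, which the theorem does not need.

## 6 Conclusions

The density theorem of Garg and Roth follows from the fact that clocks whose rates sum to one make their $t$-th tick at about time $t$. Eqn. 5 expresses the error of the approximation $K2^{-n\epsilon}$ exactly in terms of the delays $u_t-t$. Each delay is between $0$ and $d-1$, so the error is polynomial in the size of the data set.
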